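# OledFL Revisited: A Short Convergence Proof via a Single Deviation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** OledFL is a decentralized federated learning method in which every client extrapolates its starting point before local training. Its non-convex convergence theorem was derived from separate recursions for local drift, consensus error and client inconsistency. In this paper, we replace all three by one triangle inequality, taken in a root-mean-square norm over the whole run. Together with the standard descent step, this gives a self-contained proof of about one page. We recover the original error bound with all its coefficients, including the negative consistency term, under weaker conditions than the original proof uses, and we obtain the $\mathcal O(1/\sqrt{KT})$ rate. The theorem as printed omits two of those conditions and understates two error terms. Scalar examples show that each point needs correction.

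## I. Introduction

In Decentralized Federated Learning (DFL), clients alternate between training on private data and averaging models with their neighbors [2]–[4]. The models drift apart during training, and one averaging step only partly reunites them. To counter this, Li, Zhang, Wang, Yin and Shen [1] proposed OledFL, which starts each round from a point beyond the averaged model, on the side opposite the client's last local iterate. Their main convergence result, [1, Theorem 1], bounds the optimization error for smooth non-convex objectives without assuming bounded gradients.

However, the proof is long. It unrolls a recursion for local drift, expands the consensus error in powers of the mixing matrix, and derives a third recursion for an inconsistency term. These estimates are then substituted into one another, and higher-order terms are dropped. General analyses of decentralized local SGD [6], [7] also spend much of their effort on solving consensus recursions.

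In this work, we show that none of these recursions needs to be solved. We measure each local iterate against the network average at the start of its round, and we average over rounds *before* estimating anything. Let $R$ be the largest root-mean-square deviation among the local step indices. Communication multiplies deviations by at most some $\rho<1$, and shifting the round index cannot increase the norm. Hence

$$R\le \rho R+(\text{movement within one round}).$$

This inequality controls drift, consensus and inconsistency together.

Our contributions are as follows:

- We prove the convergence of OledFL from two short lemmas, with no unrolling, matrix powers or discarded terms (Theorem 1).
- We recover the inequality of [1, Theorem 1] with its original coefficients (Corollary 1). The admissible learning rate is larger than in the original proof by a factor of order $\sqrt K$, and the leading noise term gains a factor $1/m$.
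- We show that the printed statement is false without qualification, and justify each of our corrections by a counterexample (Section V).

The separate generalization bound [1, Theorem 2] is not treated here.

## II. Related Work

We review the algorithms behind OledFL, the closest convergence proofs, and the origins of our technique.

**Decentralized Federated Learning.** Lian et al. [2] analyze decentralized SGD for non-convex objectives. DFedAvg [3] allows several local steps, and DFedSAM [4] uses sharpness-aware minimization (SAM) as the local optimizer. The initialization of OledFL is a decentralized counterpart of that of FedInit [5]. Si and Yun [14] show that SAM with a fixed radius has an unavoidable stationarity error. The perturbation example in Section V is an instance of their phenomenon.

**Theoretical Guarantees of DFL.** Apart from [1], the closest proofs we know are those of Li et al. [6] and Koloskova et al. [7]; see Table I. They are stated for unbiased gradients and nonnegative mixing weights, whereas the effective weights of OledFL may be negative. They cover more general communication schedules than we do, and their higher-order noise term has a better dependence on the spectral gap. Takezawa et al. [8] sharpen that term further for decentralized SGD. These refinements are not needed for the bound of [1].

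*Table I. How each proof controls disagreement between clients.*

| Proof | Drift and consensus | Inconsistency term |
|---|---|---|
| Li et al. [6] | Expansion in matrix products, then bounds on three auxiliary sums | Not treated |
| Koloskova et al. [7] | Multi-step recursion, then a summation lemma | Not treated |
| OledFL [1] | Local recursion and expansion in matrix powers | A further recursion |
| **This paper** | One triangle inequality | One line from the same quantity |

**Norms of Error Sequences.** Bounding the norm of a whole error sequence by a fraction of itself is the small-gain idea from control theory. It appears in distributed optimization in [9], [10]. Larsson and Michelusi [11] use root-mean-square estimates to simplify the strongly convex theory, and Wang et al. [12] bound the drift within one centralized round in terms of itself. Our descent step is standard; see [13] and [1]. What we add is the choice of a single deviation for which the small-gain argument closes at once, across both local steps and communication.

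## III. Methodology

This section fixes the notation, recalls the algorithm, and puts it in matrix form.

### A. Notations

There are $m$ clients, $T$ rounds and $K$ local steps per round. Client $i$ holds $\mathbf x_{i,k}^t\in\mathbb R^d$ at step $k$ of round $t$, and these vectors are the rows of $\mathbf X_k^t\in\mathbb R^{m\times d}$. We write $\mathbf P=\mathbf 1\mathbf 1^\top/m$, and use $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean and operator norms.

### B. Problem Setup

The clients seek a stationary point of $f=\frac1m\sum_{i=1}^m f_i$. Client $i$ can evaluate minibatch gradients $\nabla f_i(\mathbf x;\varepsilon)$, and it communicates through a mixing matrix $\mathbf W=[w_{i,j}]$.

### C. OledFL Algorithm

Starting from $\mathbf x_i^0=\mathbf x_{i,K}^{-1}=\mathbf x^0$, round $t$ of [1, Algorithm 1] performs

$$
\begin{aligned}
\mathbf x_{i,0}^t&=\mathbf x_i^t+\beta(\mathbf x_i^t-\mathbf x_{i,K}^{t-1}),\\
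\mathbf x_{i,k+1}^t&=\mathbf x_{i,k}^t-\eta\,\mathbf g_{i,k}^t\qquad(0\le k<K),\\
\mathbf x_i^{t+1}&=\textstyle\sum_j w_{i,j}\mathbf x_{j,K}^t .
\end{aligned}\tag{1}
$$

Here $\mathbf g_{i,k}^t=\nabla f_i(\breve{\mathbf x}_{i,k}^t;\varepsilon_{i,k}^t)$. The point $\breve{\mathbf x}_{i,k}^t$ is reached from $\mathbf x_{i,k}^t$ by moving a distance $\lambda$ along the minibatch gradient, with no move if that gradient vanishes. The choice $\lambda=0$ gives local SGD, and $\lambda>0$ gives local SAM. The output is $\bar{\mathbf x}^t=\frac1m\sum_i\mathbf x_i^t$.

**Discussion of the Effective Mixing Matrix.** As observed in [1], mixing followed by extrapolation is multiplication by one matrix:

$$\mathbf X_0^{t+1}=\mathbf M\mathbf X_K^t,\qquad \mathbf M=\mathbf W+\beta(\mathbf W-\mathbf I).\tag{2}$$

That observation is used in [1] to interpret the method. We use it in the proof.

## IV. Theoretical Analysis

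We first list the assumptions, then recall the claim of [1] and state our results. All proofs are in the Appendix.

### A. Definition and Assumptions

**Definition 1 (Mixing matrix).** The matrix $\mathbf W$ is symmetric, $\mathbf W\mathbf 1=\mathbf 1$, and $\psi:=\|\mathbf W-\mathbf P\|_{\rm op}<1$. Its spectral gap is $\delta:=1-\psi$.

**Assumption 1 ($L$-Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Variance and Bias).** The update directions have the form

$$\mathbf g_{i,k}^t=\nabla f_i(\mathbf x_{i,k}^t)+\boldsymbol\xi_{i,k}^t+\mathbf e_{i,k}^t,\qquad\|\mathbf e_{i,k}^t\|\le b .$$

Conditionally on all earlier steps, the $\boldsymbol\xi_{i,k}^t$ are independent across clients, with mean zero and second moment at most $\sigma_l^2$.

**Assumption 3 (Bounded Heterogeneity).** There are $G\ge0$ and $B\ge1$ such that $\frac1m\sum_i\|\nabla f_i(\mathbf x)\|^2\le G^2+B^2\|\nabla f(\mathbf x)\|^2$ for all $\mathbf x$.

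Assumption 2 of [1] states that $\mathbb E\,\mathbf g_{i,k}^t=\nabla f_i(\mathbf x_{i,k}^t)$. Applied to the update direction, this is the case $b=0$, which includes local SGD. We allow $b>0$ because a SAM direction is generally biased.

If minibatch gradients are unbiased, have variance at most $\sigma_l^2$ and are $L$-Lipschitz, then SAM satisfies Assumption 2 with $b=L\lambda$: take $\boldsymbol\xi_{i,k}^t$ to be the sampling error at $\mathbf x_{i,k}^t$. The same $b$ works if $\mathbf g_{i,k}^t-\nabla f_i(\breve{\mathbf x}_{i,k}^t)$ is treated as the centered noise, as in the appendix of [1].

### B. The Original Statement

Put $D=f(\mathbf x^0)-\inf f$, $F_T=\mathbb E[f(\bar{\mathbf x}^0)-f(\bar{\mathbf x}^T)]$, and

$$N^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2,\qquad 
\Delta^T=\frac1m\sum_{i=1}^m\mathbb E\|\mathbf x_{i,K}^{T-1}-\mathbf x_i^T\|^2 .$$

Theorem 1 of [1] assumes $K\ge2$, $\eta\le1/(K^{3/2}LB)$ and $0\le\beta\le\min\{\delta/\sqrt{160},1/\sqrt{180}\}$. It asserts that, for a constant $\kappa\in(0,1)$,

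$$
\begin{aligned}
\kappa N^2\le{}&\frac{F_T}{\eta KT}+\eta L\Big(2+\frac{36}{\delta^2}\Big)\sigma_l^2+9\eta^2K^2L^2\Big(1+\frac{24}{\delta^2}\Big)G^2\\
&+\eta L(1+9K^2\eta L)\lambda^2-\Big(3+\frac{72}{\delta^2}\Big)\frac{\beta^2L^2\Delta^T}{(1-\gamma)T}.
\end{aligned}\tag{3}
$$

For $\eta$ of order $1/\sqrt{KT}$, it also reports

$$N^2=\mathcal O\Big(\frac D{\sqrt{KT}}+\frac{KL^2G^2}{T\delta^2}+\frac{L\sigma_l^2}{K\sqrt T\,\delta^2}+\frac{L\lambda^2}{K\sqrt T}\Big).\tag{4}$$

The number $\gamma$ is defined only in the appendix of [1], by $\gamma=5\beta^2(25+6K/\delta^2)/\mu$ with $\mu=1-30K\beta^2/\delta^2$. That appendix relies on two conditions missing from the statement:

$$24\eta^2K^3L^2B^2<\delta^2,\qquad \gamma\le\tfrac12 .\tag{5}$$

The first is needed when the proof divides by $\delta^2-24\eta^2K^3B^2L^2$. The second follows from its requirement that $\mu(1-\gamma)>\frac12$ with $0<\mu\le1$.

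### C. Optimization Analysis

**Theorem 1.** *Under Assumptions 1–3, let $K,T\ge1$, $0\le\beta\le\delta/12$ and $0<\eta\le\delta/(6KLB)$. Then the iterates (1) satisfy*

$$\frac{N^2}{16}+\frac{L^2\Delta^T}{T}\le\frac{F_T}{\eta KT}+\frac{\eta L\sigma_l^2}{m}+\frac{96\,\eta^2K^2L^2}{\delta^2}\Big(G^2+\frac{\sigma_l^2}K\Big)+64b^2.\tag{6}$$

*In particular, for $\eta=1/\sqrt{KT}$ and $T\ge36KL^2B^2/\delta^2$, with an absolute implied constant,*

$$N^2=\mathcal O\Big(\frac D{\sqrt{KT}}+\frac{L\sigma_l^2}{m\sqrt{KT}}+\frac{L^2(KG^2+\sigma_l^2)}{T\delta^2}+b^2\Big).\tag{7}$$

**Corollary 1 (The original bound).** *In the setting of Theorem 1, let $\beta\le\delta/\sqrt{160}$ and $\gamma\le\frac12$.*

1. *If $b=0$, or more generally $4b^2\le\eta L\sigma_l^2$, then (3) holds exactly as written, with $\kappa=1/16$.*
2. *For every $b$, (3) holds with $\kappa=1/16$ and with $64b^2$ in place of its $\lambda^2$ term.*
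3. *If $b=0$, $K\le m^2$ and $\eta=1/\sqrt{KT}\le1/(K^{3/2}LB)$, then (4) holds.*

**Remark 1.** For $K\ge2$, the first condition in (5) gives $\eta KLB<\delta/\sqrt{24K}<\delta/6$. Parts 1 and 2 therefore cover all values of $\eta$, $\beta$ and $K$ allowed by the proof in [1]. When $K\ge36/\delta^2$, the printed learning-rate condition alone implies ours.

**Remark 2.** For SAM with the radius $\lambda=\mathcal O(1/\sqrt T)$ recommended in [1], we have $b^2=\mathcal O(L^2/T)$. Thus (7) has leading order $1/\sqrt{KT}$ for both local optimizers. Independence across clients is used only for the factor $1/m$, and parts 1 and 2 of the corollary hold without it.

**Remark 3.** The term $L^2\Delta^T/T$ is present in (6) even when $\beta=0$. The negative term in (3) therefore does not by itself show that increasing $\beta$ speeds up convergence.

## V. Examples

Four examples show why the printed statement needs the qualifications above. All have $d=1$ and $L=1$, and satisfy the heterogeneity bound for each client separately. The first three use exact gradients.

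**Impact of the Spectral Gap $\delta$.** Let $B\ge4$, $\delta\le\frac12$, $\beta=\lambda=0$, $x^0=1$, and

$$f_1=\frac{x^2}2,\qquad f_2=-\Big(1-\frac2B\Big)\frac{x^2}2,\qquad \mathbf W=\begin{pmatrix}1-\delta/2&\delta/2\\ \delta/2&1-\delta/2\end{pmatrix}.$$

Then $f=x^2/(2B)$ and $G=0$. Suppose $4\delta/(KB)<\eta<1$. One round multiplies the vector of models by the entrywise positive matrix $\mathbf A=\mathbf W\operatorname{diag}(1-s,1+r)$, where Bernoulli's inequality gives

$$0<s=1-(1-\eta)^K\le\eta K,\qquad r=\big(1+\eta(1-\tfrac2B)\big)^K-1\ge\eta K(1-\tfrac2B).$$

Consequently,

$$\det(\mathbf I-\mathbf A)=sr\Big[\frac\delta2\Big(\frac1r-\frac1s\Big)-\psi\Big]\le sr\Big[\frac{\delta}{\eta K(B-2)}-\frac12\Big]<0 .$$

So $\mathbf A$ has an eigenvalue above $1$, and $\bar x^T\to\infty$ by the Perron–Frobenius theorem. The right side of (3) eventually becomes negative, so (3) fails for every $\kappa>0$.

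The values $K=2$, $B=4$, $\eta=1/12$, $\delta=1/10$ meet all the printed hypotheses. The example also shows that the learning-rate condition of Theorem 1 is sharp up to a factor of $24$ when $B\ge4$ and $\delta\le\frac12$.

**Impact of the Perturbation Radius $\lambda$.** Let $m=3$, $\mathbf W=\mathbf P$, $K=2$, $x^0=0$ and $f_i=(x-c_i)^2/2$ with $c=(1,1,-2)$. Then $f=x^2/2+1$, and we may take $G^2=8$ and $B^2=2$. Run SAM with $\lambda=1$, $\beta=0$ and $\eta\le1/20$.

On $(-2,1)$, client $i$ uses the direction $x-c_i-\operatorname{sign}c_i$. One local step from $[0,\frac13]$ stays in $(-2,1)$, so induction gives

$$\bar x^t=\tfrac13\big(1-(1-\eta)^{2t}\big).$$

For $\eta=1/\sqrt{2T}$ we get $N^2\to1/9$, while the right sides of (3) and (4) tend to zero. For actual SAM directions, the coefficient of $\lambda^2$ therefore cannot vanish with $\eta$.

**Impact of the Constant $\gamma$.** In the preceding example, take instead $\lambda=0$, $T=1$ and $\eta=1/20$, and let $\beta$ vary. The iterates do not depend on $\beta$, and $\Delta^1>0$. As $\beta^2\uparrow1/245$, which is inside the printed range, $\gamma=185\beta^2/(1-60\beta^2)\uparrow1$. The right side of (3) then tends to $-\infty$. Thus $\gamma$ must be kept away from $1$.

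**Impact of the Local Steps $K$.** Let $f_i=x^2/2$, $\mathbf W=\mathbf P$, $x^0=0$ and $\beta=\lambda=0$, with independent uniform $\pm1$ gradient noise. Then $D=G=0$ and

$$\mathbb E(\bar x^t)^2=\frac{\eta\,\big(1-(1-\eta)^{2Kt}\big)}{m(2-\eta)} .$$

For $T=K^3$ and $\eta=1/\sqrt{KT}=K^{-2}$, this gives $N^2=\Theta(1/(mK^2))$, whereas (4) gives $\mathcal O(K^{-5/2})$. So (4) fails when $K/m^2\to\infty$. In general its noise denominator $K\sqrt T$ should read $\sqrt{KT}$, which is also what substitution into (3) yields.

## VI. Conclusion

We have proved the convergence of OledFL from one deviation bound and one descent inequality. Averaging over rounds first lets a single number control local drift, consensus error and the final inconsistency. The argument recovers the original error bound over a wider range of learning rates than its proof allowed, and it accounts explicitly for the bias of SAM.

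## Appendix: Proofs for the Optimization Error

The hypotheses of Theorem 1 hold throughout. For random vectors $\mathbf v=(\mathbf v_i^t)$, or matrices having these rows, define the $L^2$ norm

$$\|\mathbf v\|_{\rm rms}=\Big(\frac1{mT}\sum_{t=0}^{T-1}\sum_{i=1}^m\mathbb E\|\mathbf v_i^t\|^2\Big)^{1/2}.$$

Let $\mathbf Y_k^t$ have rows $\mathbf x_{i,k}^t-\bar{\mathbf x}^t$, and set

$$R=\max_{0\le k\le K}\|\mathbf Y_k\|_{\rm rms},\qquad Q=LR+b .$$

Gradients grow at most linearly, so all iterates are square integrable and $R$ is finite. By Assumptions 1 and 2,

$$\mathbf g_{i,k}^t=\nabla f_i(\bar{\mathbf x}^t)+\boldsymbol\xi_{i,k}^t+\mathbf r_{i,k}^t,\qquad\|\mathbf r_k\|_{\rm rms}\le Q,\tag{8}$$

because $\|\mathbf r_{i,k}^t\|\le L\|\mathbf x_{i,k}^t-\bar{\mathbf x}^t\|+b$.

### 1) The Deviation Lemma

**Lemma 1 (Bounded deviation).** *We have*

$$\tfrac56\,\delta R\le\eta K\big(G+BN+\sigma_l/\sqrt K+Q\big)\qquad\text{and}\qquad\Delta^T\le4TR^2 .$$

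*Proof.* The matrix $\mathbf M-\mathbf P=(\mathbf W-\mathbf P)+\beta(\mathbf W-\mathbf I)$ annihilates $\mathbf 1$, and its operator norm is at most $\psi+2\beta\le1-\frac56\delta$. Every row of $\mathbf P\mathbf X_K^t$ equals $\bar{\mathbf x}^{t+1}$, so (2) gives

$$\mathbf Y_0^{t+1}=(\mathbf M-\mathbf P)\mathbf X_K^t=(\mathbf M-\mathbf P)\mathbf Y_K^t .$$

Since $\mathbf Y_0^0=0$, summing squares over $t$ yields $\|\mathbf Y_0\|_{\rm rms}\le(1-\frac56\delta)R$.

The rows of $\mathbf Y_k^t-\mathbf Y_0^t$ are $-\eta\sum_{j<k}\mathbf g_{i,j}^t$. Split the sum according to (8). The gradient part has norm at most $K(G+BN)$ by Assumption 3. The noise part has norm at most $\sqrt K\sigma_l$, since martingale differences are orthogonal. The remainder has norm at most $KQ$. By the triangle inequality,

$$\|\mathbf Y_k\|_{\rm rms}\le\big(1-\tfrac56\delta\big)R+\eta K\big(G+BN+\sigma_l/\sqrt K+Q\big).$$

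Maximizing over $k$ proves the first claim. For the second, $\mathbf I-\mathbf W$ annihilates $\mathbf 1$ and has operator norm at most $2$, so

$$\Delta^T=\tfrac1m\mathbb E\|(\mathbf I-\mathbf W)\mathbf Y_K^{T-1}\|_F^2\le4TR^2.\qquad\blacksquare$$

### 2) Expanding the Smoothness Inequality

**Lemma 2 (Descent).** *We have*

$$\frac{N^2}2\le\frac{F_T}{\eta KT}+\frac{\eta L\sigma_l^2}m+\frac{Q^2}2 .$$

*Proof.* Let $\bar{\boldsymbol\xi}^t$ and $\bar{\mathbf r}^t$ be the averages of $\boldsymbol\xi_{i,k}^t$ and $\mathbf r_{i,k}^t$ over $i$ and $k$, and let $\mathbf h^t=\nabla f(\bar{\mathbf x}^t)+\bar{\mathbf r}^t$. Both $\mathbf W$ and $\mathbf M$ preserve the client average, so (8) gives

$$\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\eta K(\mathbf h^t+\bar{\boldsymbol\xi}^t).$$

By Assumption 2, $\mathbb E[\bar{\boldsymbol\xi}^t\mid\bar{\mathbf x}^t]=0$ and $\mathbb E\|\bar{\boldsymbol\xi}^t\|^2\le\sigma_l^2/(mK)$. Smoothness and the bound $\|\mathbf h+\boldsymbol\xi\|^2\le2\|\mathbf h\|^2+2\|\boldsymbol\xi\|^2$ imply

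$$
\begin{aligned}
\mathbb E[f(\bar{\mathbf x}^{t+1})-f(\bar{\mathbf x}^t)]
&\le-\eta K\,\mathbb E\langle\nabla f(\bar{\mathbf x}^t),\mathbf h^t\rangle+L\eta^2K^2\,\mathbb E\|\mathbf h^t\|^2+\frac{L\eta^2K\sigma_l^2}m\\
&\le\frac{\eta K}2\,\mathbb E\big[\|\bar{\mathbf r}^t\|^2-\|\nabla f(\bar{\mathbf x}^t)\|^2\big]+\frac{L\eta^2K\sigma_l^2}m .
\end{aligned}
$$

The second line uses $-2\langle\mathbf a,\mathbf h\rangle=\|\mathbf h-\mathbf a\|^2-\|\mathbf a\|^2-\|\mathbf h\|^2$ and $\eta KL\le\frac12$. By Jensen's inequality and (8), $\frac1T\sum_t\mathbb E\|\bar{\mathbf r}^t\|^2\le Q^2$. Sum over $t$ and divide by $\eta KT$. $\blacksquare$

### 3) Proof of Theorem 1

Put $u=\eta KL/\delta$, so that $u\le uB\le\frac16$. Lemma 1 gives

$$Q\le b+\tfrac65u\big(G+\sigma_l/\sqrt K\big)+\tfrac15N+\tfrac15Q,$$

that is,

$$Q\le\tfrac14N+\tfrac32uG+\tfrac32u\sigma_l/\sqrt K+\tfrac54b .$$

By Cauchy–Schwarz, $(a_1+a_2+a_3+a_4)^2\le\frac32a_1^2+9(a_2^2+a_3^2+a_4^2)$. Rounding the resulting constants upward,

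$$\tfrac92Q^2\le\tfrac7{16}N^2+96u^2\big(G^2+\sigma_l^2/K\big)+64b^2 .$$

Lemma 1 also gives $L^2\Delta^T/T\le4Q^2$. Adding this to Lemma 2,

$$\frac{N^2}2+\frac{L^2\Delta^T}T\le\frac{F_T}{\eta KT}+\frac{\eta L\sigma_l^2}m+\frac92Q^2 .$$

The last two displays prove (6). Substituting $\eta=1/\sqrt{KT}$ and $F_T\le D$ gives (7). $\blacksquare$

### 4) Proof of Corollary 1

We compare the coefficients of (6) and (3).

- The multiple of $L^2\Delta^T/T$ subtracted in (3) is at most $\frac{75}{\delta^2}\cdot\frac{\delta^2}{160}\cdot2<1$.
- The coefficient of $G^2$ is $96u^2$ in (6) and at least $216u^2$ in (3).
- Since $96u^2/K\le16\eta L/\delta$, the noise terms in (6) total at most $\eta L(1+16/\delta)\sigma_l^2$. This is smaller than the noise term of (3) by at least $16\eta L\sigma_l^2$.

These comparisons prove part 2. If $4b^2\le\eta L\sigma_l^2$, the spare $16\eta L\sigma_l^2$ absorbs $64b^2$, which proves part 1.

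In part 3, the hypotheses give $m\sqrt K\ge K$ and $\sqrt T\ge KL$. Both noise terms of (7) are then at most $L\sigma_l^2/(K\sqrt T\,\delta^2)$, and (4) follows. $\blacksquare$
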